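# Coherence of marginal priors for high-dimensional correlation matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalable methods for multivariate probit models put a separate prior on each correlation. Such a specification is coherent if it consists of the marginals of some distribution on correlation matrices. We ask how many outcomes a marginal specification can support. The outcomes are divided into groups, and the Fisher-transformed correlations between groups $a$ and $b$ have $\mathrm N(0,\omega^2v_{ab})$ priors. For almost every matrix $V=(v_{ab})$ and small $\omega$, we show that the largest coherent dimension is of order $\omega^{-2}$, exponential in $\omega^{-2}$, or infinite, and we identify which case occurs. With two groups, the transitions happen when the between-group variance crosses the geometric and the harmonic mean of the within-group variances. With more groups, the geometric mean is replaced by the boundary of the completely positive semidefinite cone. Our constructions match the marginals exactly. As a consequence, no algorithm can decide which matrices $V$ give coherent priors in every dimension.

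## 1 Introduction

Biodiversity surveys now record the presence or absence of thousands of species. The multivariate probit model describes the associations among $q$ species through a latent correlation matrix $\Sigma=(\sigma_{jk})$. Joint posterior computation is very expensive for large $q$, so the bigMVP method of Chakraborty, Ou and Dunson (2021) treats one pair of species at a time. It needs only a prior for each $\sigma_{jk}$, and its hierarchical version takes the Fisher transforms of the correlations to be $\mathrm N(0,\omega^2)$. Their Remark 2.1 notes that the target is a Bayesian posterior if the marginal priors come from a joint prior, and a generalized posterior otherwise. Apart from examples derived from known joint priors, they do not examine which case holds.

Most earlier work starts with a joint prior and then computes its marginals. This gives symmetric beta laws for the priors of Barnard, McCulloch and Meng (2000), Lewandowski, Kurowicka and Joe (2009) and Huang and Wand (2013). Archakov, Hansen and Luo (2024) control location, dispersion and block structure through the matrix logarithm, without prescribing the marginals. Hofert and Koike (2019) study a different compatibility problem, in which a fixed block matrix of concordance measures must be realized by a random vector.

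Another approach multiplies the intended marginals and conditions on positive definiteness. Daniels and Kass (1999) use normal priors on the Fisher scale, and Liechty, Liechty and Müller (2004) and Papageorgiou and Marshall (2020) develop grouped priors. Conditioning changes the marginals. In the work closest to ours, Carter and Rossell (2026) study how the scale of the entries must decrease with the dimension for this distortion to vanish. Independent centred entries of size $\omega$ give a positive definite matrix only up to dimension of order $\omega^{-2}$. Coherence permits arbitrary dependence among the entries, so this does not settle whether a joint prior exists.

In this article we answer the existence question for the bigMVP shrinkage prior and its extension to group-specific variances. The common-variance prior is always coherent. For the grouped prior there are three regimes. In the first, no dependence among the entries improves on the order $\omega^{-2}$. In the second, dependence allows exponentially many outcomes. In the third there is no limit. Section 2 formulates the problem, Section 3 states the results and Section 4 gives examples. The longer proofs are in the supplementary materials.

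## 2 Coherent marginal priors

Throughout, a correlation matrix is positive definite with unit diagonal, and $G$ denotes a standard normal variable. A family of laws $\Pi_{jk}$ on $(-1,1)$, $j<k\le q$, is *coherent* if some random correlation matrix has $\sigma_{jk}\sim\Pi_{jk}$ for all $j<k$.

**Remark 2.1.** Suppose the regression coefficients are known. The second-stage posterior of bigMVP is then proportional to $L_{jk}\,\Pi_{jk}$, where $L_{jk}$ is the bivariate probit likelihood of outcomes $j$ and $k$. If $\Sigma$ is random, the conditional law of $\sigma_{jk}$ given these two outcomes is proportional to $L_{jk}$ times the marginal law of $\sigma_{jk}$. Since $L_{jk}>0$, coherence is equivalent to the existence of a distribution for $\Sigma$ under which every second-stage posterior is an exact conditional law.

Divide the outcomes into $K$ groups of size $m$, such as guilds or prevalence classes, so that $q=Km$. Let $g(j)$ be the group of outcome $j$. We consider the priors

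$$
\operatorname{artanh}\sigma_{jk}\sim \mathrm N\big(0,\ \omega^2v_{g(j)g(k)}\big),\qquad j<k, \tag{1}
$$

where $V=(v_{ab})$ is symmetric with positive entries. The bigMVP prior, given $\omega$, is the case $K=1$. Coherence passes to principal submatrices, so it is described by the critical group size

$$
m^*=m^*(V,\omega)=\sup\{m:\ (1)\text{ is coherent}\}\in\{0,1,\ldots,\infty\}.
$$

Two cases have elementary solutions.

**Proposition 2.1.**

(i) If all $\Pi_{jk}$ equal one symmetric law, they are coherent for every $q$. If this law has a unimodal density, the joint prior can be chosen to have a density.

(ii) If $v_{ac}\ge\min(v_{ab},v_{bc})$ for all $a,b,c$, then $m^*=\infty$ for every $\omega$.

*Proof.* (i) Take $\Sigma=(1-T)I+T\varepsilon\varepsilon^{\top}$, where $T$ has the law of $|\sigma_{jk}|$ and $\varepsilon$ is an independent vector of fair signs. In the unimodal case, Khintchine's theorem represents the law as that of $TU$, with $T\in(0,1]$ and $U$ independent and uniform on $(-1,1)$. Take $\Sigma=(1-T)I+T\Sigma_0$, where $\Sigma_0$ is independent of $T$ and follows the prior of Barnard et al. (2000), which has a density and uniform marginals.

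(ii) The matrix $M_{ab}=\tanh(\omega\sqrt{v_{ab}}\,|G|)$ satisfies the same inequalities as $V$. For $t>0$ the relation $M_{ab}\ge t$ is therefore symmetric and transitive, so its indicator matrix is positive semidefinite. Integrating over $t$ gives $M\succeq0$. Put $\sigma_{jk}=\varepsilon_j\varepsilon_kM_{g(j)g(k)}$ for $j\ne k$. This defines a correlation matrix because $M_{aa}<1$. ∎

Part (i) shows that the correlation prior of hierarchical bigMVP is coherent, with or without mixing over $\omega$. Part (ii) covers variances that increase with relatedness in a taxonomy.

## 3 Theory

### 3.1 Assumptions and notation

We fix $K\ge2$ and $V$. Constants may depend on $V$, but not on $m$ or $\omega$.

The completely positive semidefinite cone (Laurent and Piovesan, 2015) is

$$
\mathcal C=\big\{(\operatorname{tr}A_aA_b)_{a,b\le K}:\ A_1,\ldots,A_K\succeq0\text{ real matrices of a common size}\big\}.
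$$

It is convex and invariant under congruence by positive diagonal matrices. Its members are positive semidefinite and entrywise nonnegative. For $K\le4$ these two properties characterize it, while for $K=5$ they do not even imply membership in its closure $\overline{\mathcal C}$ (Laurent and Piovesan, 2015).

A nonnegative diagonally dominant matrix lies in $\mathcal C$, being a nonnegative combination of the matrices $e_ae_a^\top$ and $(e_a+e_b)(e_a+e_b)^\top$. Hence a strictly diagonally dominant matrix with positive entries lies in the interior of $\mathcal C$. Define

$$
t(V)=\min\{t\ge0:V+tI\in\overline{\mathcal C}\},\qquad
h(V)=\min_{a\ne b}\Big(\frac2{v_{ab}}-\frac1{v_{aa}}-\frac1{v_{bb}}\Big).
$$

Thus $h(V)>0$ when each between-group variance is below the harmonic mean of the two within-group variances.

### 3.2 The critical dimension

**Theorem 3.1.** There are constants $c,C>0$ such that the following hold for all sufficiently small $\omega$.

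(a) If $V\notin\overline{\mathcal C}$, then $c\,\omega^{-2}\le m^*\le\{1/t(V)+o(1)\}\,\omega^{-2}$.

(b) If $V\in\operatorname{int}\mathcal C$ and $h(V)<0$, then $\exp(c\,\omega^{-2})\le m^*\le\exp(C\omega^{-2})$.

(c) If $V\in\operatorname{int}\mathcal C$ and $h(V)>0$, then $m^*=\infty$.

The matrices not covered lie on the boundary of a convex set or satisfy $h(V)=0$, so they have Lebesgue measure zero.

Both upper bounds come from a block version of the argument behind the bounds of Welch (1974). Let $S^{(\nu)}_{ab}=E\tanh^{2\nu}(\omega\sqrt{v_{ab}}\,G)$.

**Lemma 3.2.** If (1) is coherent, then $S^{(\nu)}+m^{-1}I\in\overline{\mathcal C}$ for every integer $\nu\ge1$.

*Proof.* By the Schur product theorem, $\sigma_{jk}^\nu=x_j^\top x_k$ for some unit vectors $x_j$. Put $A_a=m^{-1}\sum_{g(j)=a}x_jx_j^\top$. Then

$$
\operatorname{tr}A_aA_b=m^{-2}\sum_{g(j)=a,\ g(k)=b}\sigma_{jk}^{2\nu}.
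$$

The expectation of this matrix lies in $\overline{\mathcal C}$. Its entries are $S^{(\nu)}_{ab}$ off the diagonal and $S^{(\nu)}_{aa}+(1-S^{(\nu)}_{aa})/m$ on it. Adding a nonnegative diagonal matrix gives the claim. ∎

The case $\nu=1$ gives the upper bound in (a). Large $\nu$ detects correlations near $\pm1$, and this obstruction does not require $\omega$ to be small.

**Proposition 3.3.** If $h(V)<0$, then for each $\bar\omega$ there is a constant $C$ such that $m^*\le\exp(C\omega^{-2})$ for all $\omega\le\bar\omega$.

The main work is in the converse, where entire distributions must be matched. We first realize the far tails by rare events on which a subset of outcomes is strongly correlated. A bounded factor model, built from the matrices $A_a$, then supplies most of the remaining mass. It is chosen so that, in what is left over, within-group correlations are stochastically much larger than between-group correlations. Such a remainder can be realized exactly by block-constant matrices.

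### 3.3 Deciding coherence

For $K\le4$, the regime is found by computing $h(V)$ and the smallest eigenvalue of $V$. No such test exists for general $K$.

**Corollary 3.4.** No algorithm takes $K$ and a symmetric matrix $V$ with positive rational entries and unit diagonal, and decides whether $m^*(V,\omega)=\infty$ for all sufficiently small $\omega$.

The underlying undecidability is due to Ji et al. (2020), and its link with $\mathcal C$ is due to Sikora and Varvitsiotis (2017). Theorem 3.1 transfers it to prior specification.

## 4 Examples

*Two groups.* The three regimes are separated by two classical means.

| Between-group variance $v_{12}$ | Critical size for small $\omega$ |
|---|---|
| above the geometric mean of $v_{11},v_{22}$ | $m^*\asymp\omega^{-2}$ |
| between the harmonic and geometric means | $\log m^*\asymp\omega^{-2}$ |
| below the harmonic mean | $m^*=\infty$ |

The first regime matters at ordinary dimensions. Suppose that host–parasite correlations are given twice the prior variance of correlations within either group, so that $v_{11}=v_{22}=1$ and $v_{12}=2$, and let $\omega=0.2$. From $y^2-2y^4/3\le\tanh^2y\le y^2$ we obtain $S^{(1)}_{12}\ge0.0672$ and $S^{(1)}_{11}\le0.04$. Lemma 3.2 then gives $m^*\le36$.

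*Group-specific shrinkage.* One might shrink rare and common species differently by setting $v_{ab}=\lambda_a\lambda_b$ with $\lambda_a>0$. Then $h(V)=-\max_{a\ne b}(\lambda_a^{-1}-\lambda_b^{-1})^2$. Unless the $\lambda_a$ are equal, Proposition 3.3 shows that this prior is incoherent in large enough dimension, for every $\omega$.

A coherent alternative is to add precisions, with $v_{ab}^{-1}=\lambda_a+\lambda_b+\kappa\,1(a\ne b)$ and $\kappa>0$. Here $h(V)=2\kappa$. Also $V=V_0+D$, where $D$ is a positive diagonal matrix and

$$
(V_0)_{ab}=\int_0^\infty e^{-t\lambda_a}e^{-t\lambda_b}e^{-t\kappa}\,dt,
$$

so that $V_0\in\overline{\mathcal C}$. For small $\epsilon>0$ the matrix $\epsilon V_0+D$ is positive and strictly diagonally dominant. Hence $V=(1-\epsilon)V_0+(\epsilon V_0+D)$ is interior to $\mathcal C$. By Theorem 3.1(c), this prior is coherent in every dimension once $\omega$ is small, for any number of groups.

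## 5 Discussion

A common symmetric marginal prior is always coherent, but natural heterogeneous priors need not be. The variance pattern determines whether the limit on the dimension is polynomial, exponential or absent.

Theorem 3.1 concerns small $\omega$. It leaves open the boundary cases and the sharp constants, and the joint priors in its proof are not designed for computation. Priors with nonzero centres are a natural next case.

The notion of closeness matters for approximate versions of the problem. If singular matrices are allowed, each outcome can be assigned at random to one of $m^*$ prototypes in its group. In any dimension, this matches (1) to within $1/m^*$ in total variation. It does so by placing mass on perfect correlations, which in regime (a) inflates the within-group variances by a factor bounded away from one.

---

# Supplementary materials

## S.1 Proofs of the main results

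### S.1.1 Proof of Proposition 3.3

Choose $a\ne b$ and $\epsilon\in(0,1)$ such that

$$
\Delta=(1-\epsilon)^2(v_{aa}^{-1}+v_{bb}^{-1})-2(1+\epsilon)v_{ab}^{-1}>0.
$$

Let $y\ge1$ be a large constant depending on $V$, $\epsilon$ and $\bar\omega$. Put $\nu=\lceil e^{2y}/\omega^2\rceil\le2e^{2y}/\omega^2$ and $\lambda=y^2/(2\omega^2)$.

We have $\log\tanh x\le-2e^{-2x}$ for $x>0$, and $\log\tanh x\ge-3e^{-2x}$ for $x\ge1$. Therefore

$$
\tanh^{2\nu}x\ge e^{-12/\omega^2}\ \ (x\ge y),\qquad
\tanh^{2\nu}x\le \exp(-4e^{2\epsilon y}/\omega^2)\ \ (0\le x\le(1-\epsilon)y).
$$

Combine these with $\sqrt{2/\pi}\,e^{-(x+1)^2/2}\le P(|G|>x)\le e^{-x^2/2}$. For $y$ large enough and all $\omega\le\bar\omega$,

$$
S^{(\nu)}_{ab}\ge e^{-(1+\epsilon)\lambda/v_{ab}},\qquad
S^{(\nu)}_{ii}\le2e^{-(1-\epsilon)^2\lambda/v_{ii}}\quad(i=a,b).
$$

Suppose (1) is coherent for some $m\ge\exp\{\lambda/\min(v_{aa},v_{bb})\}$. By Lemma 3.2,

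$$
\big(S^{(\nu)}_{ab}\big)^2\le\big(S^{(\nu)}_{aa}+1/m\big)\big(S^{(\nu)}_{bb}+1/m\big),
$$

which gives $e^{\Delta\lambda}\le9$. This is false once $\Delta y^2>2\bar\omega^2\log9$. ∎

### S.1.2 Removing the tails

Conjugating $\Sigma$ by a diagonal matrix of independent fair signs makes each off-diagonal entry symmetric and preserves its absolute value. It is therefore enough to match the laws of $|\sigma_{jk}|$.

An *array* is a symmetric family $(\mu_{ab})$ of measures on $[0,1)$ with a common finite mass. It is *$m$-coherent* if, under some finite measure on $Km\times Km$ correlation matrices, $|\sigma_{jk}|$ has distribution $\mu_{g(j)g(k)}$ for all $j\ne k$. Sums of $m$-coherent arrays are $m$-coherent. We repeatedly use the fact that a positive semidefinite matrix with diagonal entries below one becomes a correlation matrix when its diagonal is reset to one.

The target is the array $F$ in which $F_{ab}$ is the law of $\tanh(\omega\sqrt{v_{ab}}|G|)$. Write $f_{ab}$ for its density and $\bar v=\max v_{ab}$. Limits are taken as $\omega\to0$.

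**Lemma S1.** Let $\tau=\tau(\omega)\in[\sqrt\omega,1)$ and $m=m(\omega)$. Assume either

- (A) $h(V)>0$, or
- (B) $m^2\exp\{-\tau^2/(2\bar v\omega^2)\}\to0$.

For small $\omega$ we can write $F=T+\tilde F$, where $T$ is an $m$-coherent array of mass $o(1)$ and the densities of the array $\tilde F$ satisfy

$$
\begin{aligned}
&\{1-o(1)\}f_{ab}\le\tilde f_{ab}\le f_{ab}&&\text{uniformly on }[0,\tau],\\
&\tilde f_{ab}=0\ \ (a\ne b),\qquad f_{aa}/2\le\tilde f_{aa}\le f_{aa}&&\text{on }(\tau,1).
\end{aligned}\tag{S.1}
$$

Under (A), one decomposition works for all $m$. Under (B), we may instead arrange that $\tilde f_{aa}$ also vanishes on $(\tau,1)$.

*Proof.* Let $Z$ be uniform on $(0,\omega)$. For a set $H$ of outcomes and $t\in(\tau,1)$, let $\Sigma(H,t)$ have off-diagonal entries $t$ for pairs within $H$ and $Z$ for all other pairs. It is a correlation matrix, obtained by resetting the diagonal of $Z\mathbf 1\mathbf 1^\top+(t-Z)\mathbf 1_H\mathbf 1_H^\top$. We obtain $T$ by mixing such matrices.

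Under (B), for every pair $\{j,k\}$ with $g(j)\ne g(k)$, give $\Sigma(\{j,k\},t)$ the weight $f_{g(j)g(k)}(t)\,dt$. Since $\tanh y\le y$, the total mass is at most $q^2\exp\{-\tau^2/(2\bar v\omega^2)\}=o(1)$. On $(\tau,1)$ this gives density $f_{ab}$ to between-group pairs and zero to within-group pairs. Using all pairs $\{j,k\}$ gives the stated variant.

Under (A), put $\kappa_{ab}=f_{ab}/\sqrt{f_{aa}f_{bb}}$ for $a\ne b$. Explicitly,

$$
\kappa_{ab}(t)=\frac{(v_{aa}v_{bb})^{1/4}}{\sqrt{v_{ab}}}
\exp\Big\{-\frac{\operatorname{artanh}^2t}{4\omega^2}\Big(\frac2{v_{ab}}-\frac1{v_{aa}}-\frac1{v_{bb}}\Big)\Big\},
$$

which tends to zero uniformly on $(\tau,1)$.

For each $a<b$ and $t>\tau$, let $f^+=\max(f_{aa},f_{bb})$. Form $H$ by including the members of groups $a$ and $b$ independently, with probabilities $(f_{aa}/f^+)^{1/2}$ and $(f_{bb}/f^+)^{1/2}$ evaluated at $t$. Give $\Sigma(H,t)$ the weight $\kappa_{ab}(t)f^+(t)\,dt$. On $(\tau,1)$ this contributes the densities $f_{ab}$, $\kappa_{ab}f_{aa}$ and $\kappa_{ab}f_{bb}$ to the blocks $(a,b)$, $(a,a)$ and $(b,b)$, and nothing to the other blocks. Its mass is at most $2\sup_{t>\tau}\kappa_{ab}(t)=o(1)$. Summing over $a<b$ gives the second line of (S.1).

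In both cases the rest of $T_{ab}$ is uniform on $(0,\omega)$, with density $o(1/\omega)$. On that interval $\omega f_{ab}$ is bounded away from zero. This gives the first line of (S.1). ∎

### S.1.3 Exact realization of the remaining array

**Proposition S2.** Let $V\in\operatorname{int}\mathcal C$. There is $\tau_0\in(0,1)$ with the following property. If the arrays $\tilde F$ satisfy (S.1) with $\tau=\tau_0$, then for all small $\omega$ they are $m$-coherent for every $m$.

*Proof.* **Step 1: rescaling.** Put $s_a=v_{aa}^{1/4}$ and $w_{ab}=v_{ab}/(s_as_b)^2$. The matrix $W=(w_{ab})$ has unit diagonal and is interior to $\mathcal C$. Hence $0<w_{ab}<1$ for $a\ne b$, and $W-\eta I\in\mathcal C$ for some $\eta\in(0,1)$.

We work on the scale $x$ defined by $\sigma_{jk}=\omega s_{g(j)}s_{g(k)}x_{jk}$, which preserves positive semidefiniteness. Let $p^\omega_{ab}$ be the density of $\tilde F_{ab}$ on this scale, and let $\psi_{ab}$ be the density of $\sqrt{w_{ab}}|G|$. By (S.1) and Scheffé's lemma, $p^\omega_{ab}\to\psi_{ab}$ locally uniformly and in $L^1$.

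Let $J=K(K-1)/2$, and fix $r,r'$ with $\max_{a\ne b}w_{ab}<r<r'<1$. Choose $\tau_0$ so small that

$$
y_0:=\sqrt J\,\tau_0\,\frac{\max_a s_a^2}{\min_a s_a^2}<1
\quad\text{and}\quad
\operatorname{artanh}y\le y/\sqrt{r'}\ \text{ on }[0,y_0]. \tag{S.2}
$$

Put $x_\omega=\sqrt J\tau_0/(\omega\min_a s_a^2)$ and

$$
c_1=\tfrac12\min_{a\ne b}\psi_{ab}(1),\qquad
C_1=1+\max_{a\ne b}\int e^{x^2/(2r)}\psi_{ab}(x)\,dx,\qquad
c_2=\min(\tfrac12,c_1/\sqrt J).
$$

Since $r<r'$, there is $x_1\ge1$ such that

$$
(2C_1)^Je^{-x^2/(2r)}\le\tfrac14P(\sqrt{r'}|G|>x)\qquad(x\ge x_1). \tag{S.3}
$$

**Step 2: a sufficient condition.** Let $\ell_{ab}=\ell_{ba}$ be probability densities on the $x$ scale that vanish wherever $p^\omega_{ab}$ does. We claim that they form an $m$-coherent array for every $m$, provided that:

1. for $a\ne b$, $\ell_{ab}\ge c_1$ on $[0,1]$ and $\int e^{x^2/(2r)}\ell_{ab}\le C_1$;
2. $\ell_{aa}\le c_2/x_1$ on $[0,x_1]$;
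3. $\int_x^\infty\ell_{aa}\ge\frac14P(\sqrt{r'}|G|>x)$ for $0\le x\le x_\omega$.

Construct variables $M_{ab}=M_{ba}\sim\ell_{ab}$, $a<b$, through their quantile functions. With probability $1/2$, use one common quantile level, uniform on $(0,1/2)$. Otherwise use independent levels, uniform on $(1/2,1)$. Let $R=(\sum_{a<b}M_{ab}^2)^{1/2}$. By (S.1), $R\le x_\omega$.

In the first branch each $M_{ab}$ is at most its median, so $e^{M_{ab}^2/(2r)}\le2C_1$ by Markov's inequality. In the second branch these variables are independent with conditional means at most $2C_1$. Thus

$$
P(R>x)\le(2C_1)^Je^{-x^2/(2r)}.
$$

The first branch also gives

$$
P(R\le x)\ge\min\Big\{\tfrac12,\ \min_{a<b}P(M_{ab}\le x/\sqrt J)\Big\}\ge c_2\min(x,1).
$$

It follows that $R$ is stochastically smaller than each $\ell_{aa}$. For $x\le x_1$ this uses condition 2. For $x_1<x\le x_\omega$ it uses (S.3) and condition 3. For larger $x$, $P(R>x)=0$. We can therefore choose $M_{aa}\sim\ell_{aa}$ with $M_{aa}\ge R$ for all $a$.

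The off-diagonal part of $M$ is entrywise nonnegative, so its extreme eigenvalues satisfy $|\lambda_{\min}|\le\lambda_{\max}$. They also satisfy $\lambda_{\min}^2+\lambda_{\max}^2\le2R^2$. Hence $\lambda_{\min}\ge-R$ and $M\succeq0$. Set $x_{jk}=M_{g(j)g(k)}$. The support assumption gives $\omega s_a^2M_{aa}<1$, so this yields a correlation matrix for every $m$. The claim follows.

**Step 3: the factor component.** For $L>0$ put $\delta=P(|G|>L)$. Let $\chi_L$ be the conditional density of $|\sqrt{1-\eta}\,G'+\sqrt\eta\,G|$ given $|G|>L$, where $G'$ is an independent copy of $G$. As $L\to\infty$, $\chi_L\to0$ uniformly on $[0,x_1]$. Fix $L$ such that $\sup_{[0,x_1]}\chi_L<c_2/x_1$. Since $P(|\sqrt{1-\eta}\,G'+y|>x)$ is nondecreasing in $|y|$,

$$
\int_x^\infty\chi_L\ge P(|G|>x)\qquad(x\ge0). \tag{S.4}
$$

For $\theta\in(0,1/2)$, apply Lemma S3 below to $W-\eta I$. Give each outcome $j$ an independent copy $X_j$ of the vector belonging to its group, and an independent fair sign $\varepsilon_j$. On the event $\{|G|\le L\}$ define

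$$
x_{jk}=\langle X_j,X_k\rangle+\sqrt\eta\,|G|\,\varepsilon_j\varepsilon_k\,1\{g(j)=g(k)\}.
$$

This matrix is positive semidefinite. Its entries are bounded by a constant $x_2$ that does not depend on $m$ or $\omega$. For small $\omega$ it therefore defines an array of mass $1-\delta$ that is $m$-coherent for every $m$. Call its densities $u_{ab}$.

Let $\bar u_{ab}$ be the density obtained when $\langle X_j,X_k\rangle$ is replaced by a centred normal variable with variance $(W-\eta I)_{ab}$. Then

$$
(1-\theta)u_{ab}\le\bar u_{ab},\qquad
\psi_{ab}-\bar u_{ab}=\begin{cases}\delta\psi_{ab},&a\ne b,\\ \delta\chi_L,&a=b.\end{cases} \tag{S.5}
$$

In particular, $(1-2\theta)u_{ab}\le(1-\theta)\psi_{ab}$, and $u_{ab}$ vanishes outside $[0,x_2]$. Hence $p^\omega_{ab}-(1-2\theta)u_{ab}\ge0$ for small $\omega$. These differences have a common mass, which tends to $\delta+2\theta(1-\delta)$. Let $\ell^\omega_{ab}$ be their normalizations. It remains to choose $\theta$ so that $\ell^\omega$ satisfies conditions 1–3 for small $\omega$.

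**Step 4: the remainder.** For fixed $\theta$, $\ell^\omega_{ab}$ converges locally uniformly and in $L^1$ to

$$
\ell^0_{ab}=\frac{\psi_{ab}-\bar u_{ab}+\xi_{ab}}{\delta+2\theta(1-\delta)},\qquad
\xi_{ab}=\bar u_{ab}-(1-2\theta)u_{ab}.
$$

Here $0\le\xi_{ab}\le\psi_{ab}$ and $\int\xi_{ab}\le2\theta$. For $a\ne b$ and any $y>0$,

$$
\int e^{x^2/(2r)}\xi_{ab}\le2\theta e^{y^2/(2r)}+\int_y^\infty e^{x^2/(2r)}\psi_{ab},
$$

so this integral tends to zero with $\theta$.

The function $\xi_{aa}$ is obtained by convolving a nonnegative measure of mass $2\theta$ with a density bounded by $(2\pi\eta)^{-1/2}$, and then folding onto $[0,\infty)$. Thus $\xi_{aa}\le4\theta(2\pi\eta)^{-1/2}$.

By (S.4) and (S.5), we can now fix $\theta$ so small that $\ell^0$ satisfies conditions 1 and 2 with a positive margin, and $\int_x^\infty\ell^0_{aa}\ge\frac34P(|G|>x)$ for all $x\ge0$.

Finally let $\omega\to0$. The density bounds in conditions 1 and 2 pass to $\ell^\omega$ by local uniform convergence. For $a\ne b$, the inequalities $\tilde f\le f$ and $\tanh y\le y$ give

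$$
\int e^{x^2/(2r)}p^\omega_{ab}\le\int e^{x^2/(2r)}\psi_{ab}.
$$

Subtracting the contribution of $(1-2\theta)u_{ab}$ and normalizing gives the moment bound in condition 1 for small $\omega$.

Condition 3 holds for $x\le x_2$ by $L^1$ convergence. Beyond $x_2$ we have $\ell^\omega_{aa}\ge p^\omega_{aa}$. So for $x_2<x\le x_\omega$, (S.1) and (S.2) give

$$
\int_x^\infty\ell^\omega_{aa}\ge\tfrac12P\{\tanh(\omega s_a^2|G|)>\omega s_a^2x\}\ge\tfrac12P(\sqrt{r'}|G|>x).
$$

Step 2 therefore applies, and $\tilde F$ is the sum of two arrays that are $m$-coherent for every $m$. ∎

### S.1.4 Proof of Theorem 3.1

**Part (c).** Apply Lemma S1(A) with $\tau=\tau_0$, and then Proposition S2.

**Part (b).** The upper bound is Proposition 3.3. For the lower bound, take $\tau=\tau_0$ and $m=\lceil\exp\{\tau_0^2/(8\bar v\omega^2)\}\rceil$. Condition (B) of Lemma S1 holds, and Proposition S2 realizes the remaining array.

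**Part (a).** Let $0<t<t(V)$, and suppose that $m^*\ge1/(t\omega^2)$ along a sequence $\omega\to0$. Lemma 3.2 gives $\omega^{-2}S^{(1)}+tI\in\overline{\mathcal C}$. Since $\omega^{-2}S^{(1)}\to V$, this contradicts the definition of $t(V)$. The upper bound follows.

For the lower bound, take $m=\lceil c\omega^{-2}\rceil$ and $\tau=\sqrt\omega$. Use the variant of Lemma S1(B) that removes all tails. Let $Q_{ab}$ be the quantile function of the normalized $\tilde F_{ab}$, and let $Q=\max_{a,b}Q_{ab}$. Then $Q$ is nondecreasing, $Q\le\sqrt\omega$, and $\int_0^1Q^2\le2K^2\bar v\omega^2$ for small $\omega$.

Let $U$ be uniform on $(0,1)$, and for $j\ne k$ put

$$
\rho_{jk}=Q_{g(j)g(k)}\big(\{U+(j+k)/q\}\bmod1\big).
$$

These variables have the required laws. In each row the quantile levels lie in distinct intervals $[i/q,(i+1)/q)$. Hence

$$
\sum_{k\ne j}\rho_{jk}^2\le q\int_0^1Q^2+\sup Q^2\le2K^3\bar vc+o(1).
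$$

Also $\max\rho_{jk}\sqrt{\log q}\le\sqrt{\omega\log q}\to0$. If $c$ is small, Lemma S4 below shows that, for every value of $U$, some symmetric signing of $(\rho_{jk})$ has operator norm below one. Take the first such signing in a fixed ordering and add $I$. This realizes the normalized $\tilde F$, so $F$ is $m$-coherent. ∎

### S.1.5 Proof of Corollary 3.4

An interior point of $\mathcal C$ with unit diagonal has $h(V)>0$. By Theorem 3.1, the supposed algorithm would accept every input in $\operatorname{int}\mathcal C$ and reject every input outside $\overline{\mathcal C}$. We use it to decide whether a Turing machine halts. Take $K$, the cells $I_s$, the matrix $\Gamma$ and the function $\mathcal E$ from Lemma S5 below. Set $\epsilon=(48K^3)^{-2}$ and

$$
\mathcal O=\{X:\ \mathcal E(X)<\epsilon,\ \langle\Gamma,X\rangle>3/4\}.
$$

Suppose the machine does not halt. Let $X=(\operatorname{tr}A_aA_b)\in\mathcal C$ have $\mathcal E(X)<\epsilon$, and put $B_s=\sum_{a\in I_s}A_a$. In Frobenius norm, $\|B_s-B_1\|\le2\sqrt\epsilon$. Let $B=B_1+\sum_s(B_s-B_1)_+$, where the subscript denotes the positive semidefinite part. Then

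$$
B\succeq B_s,\qquad\|B-B_s\|\le2K\sqrt\epsilon,\qquad\big|\|B\|-1\big|\le3K\sqrt\epsilon.
$$

Add $B-B_s$ to one $A_a$ in each cell $I_s$, and divide all the matrices by $\|B\|$. The new matrices have norm at most one and differ from the old ones by at most $5K\sqrt\epsilon$. Their Gram matrix $X'\in\mathcal C$ has $\mathcal E(X')=0$ and $\max|X'_{ab}-X_{ab}|\le12K\sqrt\epsilon$. Thus

$$
\langle\Gamma,X\rangle\le\tfrac12+12K^3\sqrt\epsilon=\tfrac34.
$$

The open set $\mathcal O$ therefore misses $\mathcal C$, and hence misses $\overline{\mathcal C}$.

Suppose the machine halts. Choose $X\in\mathcal C$ with $\mathcal E(X)=0$ and $\langle\Gamma,X\rangle>3/4$. Its entries lie in $[0,1]$. Put $\zeta=\epsilon/(4K^2)$ and $N=\lceil4/\zeta\rceil$. The grid $\{(i/N)^2:1\le i\le2N\}$ has gaps at most $\zeta$. So there is a symmetric matrix $Y$ with entries in the grid such that

$$
0<Y_{ab}-X_{ab}\le\zeta\ \ (a\ne b),\qquad K\zeta<Y_{aa}-X_{aa}\le(K+1)\zeta.
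$$

Then $Y\in\mathcal O$. Moreover $Y\in\operatorname{int}\mathcal C$, because $Y-X$ is positive and strictly diagonally dominant.

Rescaling a grid matrix to unit diagonal gives a rational matrix and preserves membership in $\operatorname{int}\mathcal C$ and in $\overline{\mathcal C}$. The machine therefore halts exactly when the algorithm accepts the rescaling of one of the finitely many grid matrices in $\mathcal O$. This would decide the halting problem. ∎

## S.2 Auxiliary results

The first lemma uses the classical comparison between a block of a random orthogonal matrix and a Gaussian matrix (Diaconis, Eaton and Lauritzen, 1992).

**Lemma S3.** Let $W'\in\mathcal C$ have positive entries, and let $\theta\in(0,1)$. There are bounded random vectors $X^{(1)},\ldots,X^{(K)}$ in a Euclidean space with the following property. For all $a,b$, the law of the inner product of independent copies of $X^{(a)}$ and $X^{(b)}$ is at most $(1-\theta)^{-1}\mathrm N(0,w'_{ab})$ as a measure.

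*Proof.* Write $w'_{ab}=\operatorname{tr}A_aA_b$ with $d\times d$ matrices $A_a\succeq0$. Let $U$ consist of the first $d$ rows of a Haar orthogonal matrix of size $N+2d+1$. Put $X^{(a)}=N^{1/4}A_a^{1/2}U$, with the Frobenius inner product. For an independent copy $U'$ of $U$, the inner product in question is $\operatorname{tr}(A_b^{1/2}A_a^{1/2}Y)$, where $Y=\sqrt N\,UU'^\top$.

The matrix $UU'^\top$ is a $d\times d$ block of a Haar orthogonal matrix. By the density formula for such a block (Eaton, 1989, Chapter 7), $Y$ has density

$$
c_N\det(I-YY^\top/N)^{N/2}\,1\{YY^\top\prec NI\}.
$$

The factor multiplying $c_N$ is at most $e^{-\operatorname{tr}(YY^\top)/2}$ and converges to it as $N\to\infty$. By dominated convergence, $c_N\to(2\pi)^{-d^2/2}$. For large $N$, the law of $Y$ is thus at most $(1-\theta)^{-1}$ times the standard Gaussian law. Under the Gaussian law, $\operatorname{tr}(A_b^{1/2}A_a^{1/2}Y)$ is normal with mean zero and variance $\operatorname{tr}A_aA_b$. ∎

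**Lemma S4** (Bandeira and van Handel, 2016, Theorem 1.1). There is a universal constant $C_0$ such that every symmetric $q\times q$ matrix $(\rho_{jk})$ has a symmetric signing whose operator norm is at most

$$
C_0\Big\{\max_j\Big(\sum_k\rho_{jk}^2\Big)^{1/2}+\max_{j,k}|\rho_{jk}|\sqrt{\log q}\Big\}.
$$

The cited theorem bounds the expected norm with independent Gaussian multipliers. Jensen's inequality transfers the bound to independent signs.

**Lemma S5** (Ji et al., 2020; Sikora and Varvitsiotis, 2017). From a Turing machine one can compute an integer $K$, a partition of $\{1,\ldots,K\}$ into cells $I_s$, and a symmetric rational matrix $\Gamma$ with entries in $[0,1]$, with the following property. Put

$$
\mathcal E(X)=\max_{s,s'}\Big|\sum_{a\in I_s,\ b\in I_{s'}}X_{ab}-1\Big|.
$$

Then $\sup\{\langle\Gamma,X\rangle:X\in\mathcal C,\ \mathcal E(X)=0\}$ equals $1$ if the machine halts and is at most $1/2$ otherwise.

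Ji et al. construct a two-player game whose entangled value has this dichotomy. Theorem 3.7 of Sikora and Varvitsiotis expresses that value as the displayed supremum. The indices are the question–answer pairs of the two players, the cells correspond to questions, and $\Gamma$ is the symmetrized payoff matrix.
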